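# Noisy Optimization Near Flat Optima: The Rate 1/2 for All Analytic Functions and the Exact Price of Locality

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fast rates in noisy optimization are known when the Hessian at the optimum is nondegenerate, or when the objective function has a known structure. We show that neither is needed. One algorithm, run on any real-analytic function on a cube, almost surely recommends points within distance $\tilde O(n^{-1/2})$ of an optimum, however flat the function is. We also determine the cost of sampling close to the optimum. Consider $C^s$ functions with flatness at most $\beta$ and no other stationary point, and require the search points to converge as $n^{-a}$. For $a<1/(2\beta)$, the optimal exponent of the recommendation is exactly $\frac12-(\beta-1)\max(a,\frac1{2s})$. No algorithm achieves $a>1/(2\beta)$.

**Categories and Subject Descriptors:** G.1.6 [Numerical Analysis]: Optimization

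**General Terms:** Theory

**Keywords:** Noisy optimization; degenerate optima; local sampling; deflation

## 1. INTRODUCTION

A noisy optimization algorithm observes random values with mean $f(x)$, at points $x$ of its choice, and tries to locate the minimum of $f$. Flat optima seem to make this hard. If $f$ grows like $\|x-x^*\|^\beta$, then knowing $f$ within $n^{-1/2}$ only confines the optimum to a ball of radius $n^{-1/(2\beta)}$.

Decock and Teytaud [1] contrast two responses. One can sample close to the optimum and accept a rate that deteriorates with $\beta$. Or one can trust a model, sample far away, and obtain $n^{-1/2}$. They ask what lies between the two. We answer this question, and show that smoothness alone gives everything that exact knowledge of their model would give.

Throughout, $\tilde O$ hides a power of $\log n$. Section 1.1 sets up the problem and summarizes the results, and Section 1.2 compares them with earlier work. Section 2 contains the algorithm and the lemmas. The theorems are proved in Section 3.

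### 1.1 Framework

The domain is $D=[0,1]^d$ and the objective function is $f:D\to[0,1]$. We call $f$ analytic, or $C^s$, if it extends to such a function on a neighbourhood of $D$.

At step $n$, a possibly randomized algorithm chooses a *search point* $x_n\in D$. It observes $y_n\in[0,1]$, with conditional mean $f(x_n)$ given the past, and outputs a *recommendation* $\tilde x_n\in D$. Our upper bounds hold for all such noise. Our lower bounds use Bernoulli observations, as in [1], where the family of means is

$$f_\theta(x)=1-\gamma+\gamma\left(\frac{\|x-\theta\|}{\sqrt d}\right)^\beta,\qquad\theta\in D.\tag{1}$$

We say that $f$ has *flatness at most* $\beta$ if, for some $x^*\in D$ and $c>0$,

$$f(x)-f(x^*)\ge c\|x-x^*\|^\beta\qquad\text{for all }x\in D.\tag{2}$$

This condition is one-sided. It allows curved or singular valleys, and different orders of growth in different directions.

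A point $x\in D$ is *stationary* if $\nabla f(x)\cdot(y-x)\ge0$ for all $y\in D$. Let $\beta\ge2$ be even, and let $s>\beta$ be an integer or $\infty$. We write $\mathcal S_{\beta,s}$ for the set of $C^s$ functions that satisfy Eq. 2 and have no stationary point other than $x^*$. This set contains the family of Eq. 1.

A run has *locality* $a$ and *rate* $\alpha$ if

$$\|x_n-x^*\|=O(n^{-a})\qquad\text{and}\qquad\|\tilde x_n-x^*\|=O(n^{-\alpha}).\tag{3}$$

The locality assumption of [1] corresponds to $a=\alpha$, and unrestricted sampling to $a=0$. Let $\alpha^*(\beta,s,a)$ be the supremum of the $\alpha$ for which one algorithm satisfies Eq. 3 almost surely on every $f\in\mathcal S_{\beta,s}$. We prove two things.

- One algorithm has rate $1/2$, up to logarithms, on **every** analytic function. No convexity, symmetry, uniqueness or nondegeneracy is assumed.
- For $0\le a<1/(2\beta)$,

$$\alpha^*(\beta,s,a)=\frac12-(\beta-1)\max\left(a,\frac1{2s}\right).\tag{4}$$

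As usual for almost sure rates, the constants and the powers of $\log n$ may depend on $f$, and the constants may also depend on the run. This differs from [1], where the constant is uniform over the family. Remark 2 shows that the dependence on $f$ is unavoidable. Our lower bounds allow the same dependence.

### 1.2 Flat optima and far sampling

For nondegenerate optima the theory is classical. Fabian [2] approaches the exponent $1/2$ as the smoothness grows, and finite differences of width $n^{-a}$ give the trade-off $1/2-a$. The minimax exponent for $C^s$ functions is $(s-1)/(2s)$ [3, 4]. These exponents are the case $\beta=2$ of Eq. 4. Later refinements, such as [5, 6], also assume a nondegenerate optimum.

For flat optima, the general guarantees deteriorate with $\beta$. The racing algorithm R-EDA has rate $1/(2\beta)$ on Eq. 1 when $\gamma<1$ [7, 8]. General bounds on the value $f(\tilde x_n)-f(x^*)$, such as [9], are at best of order $n^{-1/2}$, which gives the same exponent through Eq. 2. The table in [1] lists the rate $1/2$ for "learnable" functions even when $\beta=4$, but the results cited for it require a nondegenerate Hessian or a parametric model.

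The closest recent result is that of Akhavan, Louati and Tsybakov [10]. They minimize a prescribed partial derivative of $f$, assumed strongly convex. Suppose that $d=1$, that the exact order $\beta$ is known, and that we are given an interval around $x^*$ on which $f^{(\beta-2)}$ is strongly convex. Then their theorem gives the exponent $(s-\beta+1)/(2s)$. Here the dimension is arbitrary and the type of degeneracy is unknown.

Concerning lower bounds, [1] proves $a\le1/\beta$ for Eq. 1 and leaves the gap to $1/(2\beta)$ open when $\gamma<1$. For $\beta=2$, the threshold $1/4$ corresponds to known bounds on cumulative regret [11] and on simple evolution strategies [12]. Our lower bounds combine the packing argument of [1] with a standard change of measure.

Our algorithm borrows two ideas.

- A multiple zero can be made simple by adjoining Jacobian determinants to the equations. This is the Jacobian extension of Thom and Boardman [13], known as *deflation* in numerical algebraic geometry [14, 15]. We need a real, finitely differentiable version, in which Eq. 2 bounds the number of derivatives used by $\beta-1$. This number is the coefficient in Eq. 4.
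- Exact equalities from a countable list can be decided from noisy data with only finitely many errors, as observed by Cover [16].

A comparable gap between pointwise and minimax rates is known for finite mixtures [17].

## 2. MODELS AND LEMMAS

We first build a list of equations that does not depend on $f$. Write $J(h_1,\dots,h_d)=\det(\nabla h_1,\dots,\nabla h_d)$, and let $x^{(i)}$ be the $i$th coordinate of $x$. Define finite sets of expressions in an unknown function $g$ as follows.

- $E_1$ consists of $x^{(i)}$, $x^{(i)}-1$ and $\partial_ig$, for $1\le i\le d$.
- $E_{j+1}$ consists of $E_j$, all $x^{(i)}-l/(j+1)$ with $l\in\{0,\dots,j+1\}$, and all $J(h_1,\dots,h_d)$ with $h_1,\dots,h_d\in E_j$.

Each element of $E_j$ is a polynomial in $x$ and in the derivatives of $g$ of order at most $j$.

A *system of level at most* $j$ is a $d$-tuple $G$ of elements of $E_j$. Substituting $f$ for $g$ gives a map $G[f]$ with values in $\mathbb R^d$, whose Jacobian matrix we write $G[f]'$. We say that $G$ *locates* a point $z\in D$ if

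$$G[f](z)=0,\qquad\det G[f]'(z)\ne0,$$

and $G$ contains $x^{(i)}-z^{(i)}$ whenever $z^{(i)}\in\{0,1\}$.

To illustrate the determinants, let $f(t,w)=(w-t^2)^2+t^4$. Its gradient has a degenerate zero at the origin. However,

$$\partial_2f=2(w-t^2),\qquad J\big(J(\partial_1f,\partial_2f),\partial_2f\big)=96t,$$

and this pair has a simple zero there. The first lemma shows that this always happens.

**LEMMA 1.** *Let $\beta\ge2$ and $m\ge1$ be integers, let $f$ be $C^{\beta+1}$, and let $z\in D$. Let $I$ be a set of indices that contains every $i$ with $z^{(i)}\in\{0,1\}$, and such that $mz^{(i)}$ is an integer for all $i\in I$. Put*

$$A=\{x\ ;\ x^{(i)}=z^{(i)}\text{ for all }i\in I\}.$$

*Assume that $f(x)-f(z)\ge c\|x-z\|^\beta$ for some $c>0$ and all $x\in A$ near $z$. Then a system of level at most $m+\beta-2$ locates $z$.*

PROOF. We construct increasing sets $H_j\subset E_{m+j-1}$ whose elements, with $f$ substituted for $g$, vanish at $z$. Start with

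$$H_1=\{x^{(i)}-z^{(i)}\ ;\ i\in I\}\cup\{\partial_if\ ;\ i\notin I\}.$$

Given $H_j$, let $r_j$ be the rank of the gradients of its elements at $z$. Choose $h_1,\dots,h_{r_j}\in H_j$ with independent gradients at $z$. We make each choice extend the previous one, and we begin with the functions $x^{(i)}-z^{(i)}$, $i\in I$.

If $r_j=d$ for some $j\le\beta-1$, then $(h_1,\dots,h_d)$ is the required system. As long as $r_j<d$, define $H_{j+1}$ by adding to $H_j$ all the determinants

$$J(h_1,\dots,h_{r_j},h,u_1,\dots,u_{d-r_j-1}),$$

where $h\in H_j$ and the $u_l$ are coordinate functions. They vanish at $z$, by the definition of $r_j$.

Suppose that $r_{\beta-1}<d$. Then $H_\beta$ is defined, and its elements are $C^1$. The implicit function theorem gives a $C^1$ curve $\Gamma$, with $\Gamma(0)=z$ and $\Gamma'(0)\ne0$, on which $h_1,\dots,h_{r_{\beta-1}}$ vanish. In particular, $\Gamma$ lies in $A$. We claim that

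$$h(\Gamma(t))=O(|t|^{\beta-j+1})\qquad\text{for all }h\in H_j,\ 1\le j\le\beta.\tag{5}$$

For $j=\beta$, this holds because $h$ is $C^1$ and vanishes at $z$. Assume it for $j+1$, and let $h\in H_j$. Choose coordinate functions $u_1,\dots,u_{d-r_j}$ such that

$$\Delta=J(h_1,\dots,h_{r_j},u_1,\dots,u_{d-r_j})$$

is nonzero at $z$. Near $z$ we can write

$$\nabla h=\sum_i\lambda_i\nabla h_i+\sum_l\mu_l\nabla u_l.$$

By Cramer's rule, each $\mu_l\Delta$ is, up to sign, an element of $H_{j+1}$. The $h_i$ are constant along $\Gamma$, so

$$(h\circ\Gamma)'(t)=\sum_l\mu_l(\Gamma(t))\,(u_l\circ\Gamma)'(t)=O(|t|^{\beta-j}).$$

Integration proves Eq. 5 for $j$.

Taking $j=1$ gives $\partial_if(\Gamma(t))=O(|t|^\beta)$ for $i\notin I$. Since $\Gamma$ lies in $A$, it follows that $f(\Gamma(t))-f(z)=O(|t|^{\beta+1})$. This contradicts the growth assumption. □

For analytic functions we use the following facts [18, Corollary 2.7 and Theorem 6.4].

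- The zero set of a real-analytic map is locally connected, and its connected components form a locally finite family.
- If $z$ is an isolated zero of a real-analytic function $g$, then $|g(x)|\ge c\|x-z\|^\beta$ near $z$, for some $c,\beta>0$ (Łojasiewicz's inequality).

**LEMMA 2.** *If $f$ is analytic, then some system locates a minimizer of $f$ on $D$.*

PROOF. Let $Z$ be the set of minimizers. Choose $z\in Z$ with as many rational coordinates as possible. Let $I$ index these coordinates, and define $A$ as in Lemma 1. The other coordinates of $z$ lie in $(0,1)$. So near $z$ we have $A\subset D$, and $Z\cap A$ is the zero set of $f-f(z)$ on $A$.

Suppose that $z$ is not isolated in $Z\cap A$. By local connectedness, $Z\cap A$ contains a connected set with more than one point. On this set, some coordinate outside $I$ ranges over a nontrivial interval, and so takes a rational value. This contradicts the choice of $z$.

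Hence $z$ is isolated in $Z\cap A$. Łojasiewicz's inequality now gives the hypothesis of Lemma 1 for some integer $\beta\ge2$. □

The algorithm uses the minimizer of a fitted polynomial to decide where to sample. For its recommendation, it solves the first system that passes two tests.

---

**Algorithm 1.** The only parameter is $b\ge0$. Let $c_1$ be the centre of $D$ and $\rho_1=1$. Recommend $c_1$ during stage 1.

**For** stages $k=1,2,\dots$:

1. Let $Q_k=\{x\in D\ ;\ \|x-c_k\|_\infty\le\rho_k\}$.
2. Evaluate each point of the tensor Chebyshev grid of $Q_k$ with $(k^2+1)^d$ points $\lceil2^k/(k^2+1)^d\rceil$ times. Let $p_k$ be the polynomial of degree at most $k^2$ in each variable that interpolates the averages.
3. Let $c_{k+1}$ minimize $p_k$ on $Q_k$.
4. If $\|c_{k+1}-c_k\|_\infty\le(1-2^{-b})\rho_k$, set $\rho_{k+1}=2^{-b}\rho_k$. Otherwise *restart*: set $\rho_{k+1}=1$.
5. Go through the systems of level at most $k$, by increasing level. Take the first $G$ for which some $z\in Q_k$ satisfies
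$$G[p_k](z)=0,\qquad|\det G[p_k]'(z)|\ge\frac1k,\qquad p_k(z)\le\min_{Q_k}p_k+\frac1k.\tag{6}$$
Let $z_k$ be such a point, or $c_{k+1}$ if no system qualifies. Recommend $z_k$ during stage $k+1$.

---

All choices can be made semialgebraic in the observations, and hence measurable. During stage $k$, the number of evaluations so far is $n\asymp2^k$. We always have $\rho_k\ge2^{-bk}$, and the sides of $Q_k$ have lengths between $\rho_k$ and $2\rho_k$. If $b=0$, then $Q_k=D$ for all $k$.

Let $\|\cdot\|_Q$ be the supremum norm on $Q$, and put

$$\varepsilon_{k,j}=\max_{|\nu|\le j}\|\partial^\nu(p_k-f)\|_{Q_k}.$$

In bounds indexed by $k$, the notation $\tilde O$ hides a power of $k$.

**LEMMA 3.** *The following hold almost surely.*

*(a) If $f$ is $C^s$ with $s$ finite, then $\varepsilon_{k,j}=\tilde O\big((2^{-k/2}+\rho_k^s)\rho_k^{-j}\big)$ for $j<s$.*

*(b) If moreover $s>\beta$ and $b<1/(2\beta)$, then $\varepsilon_{k,0}=o(\rho_k^\beta/k)$.*

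*(c) If $f$ is analytic and $b=0$, then $\varepsilon_{k,j}=\tilde O(2^{-k/2})$ for every $j$.*

PROOF. By the Azuma–Hoeffding inequality, a given average in stage $k$ has an error larger than $k^{d+1}2^{-k/2}$ with probability at most $2\exp(-2^{1-d}k^2)$. By a union bound and the Borel–Cantelli lemma, almost surely this occurs in only finitely many stages.

We use standard facts of polynomial approximation [19]. The interpolation operator has norm $\Lambda_k=O(\log^d(k+1))$. Markov's inequality gives $\|\partial_iT\|_{Q_k}\le2k^4\rho_k^{-1}\|T\|_{Q_k}$ for every polynomial $T$ of degree at most $k^2$ in each variable. For any such $T$ and all large $k$, applying these facts to $p_k-T$ gives

$$\|\partial^\nu(p_k-f)\|_{Q_k}\le\Big(\frac{2k^4}{\rho_k}\Big)^{|\nu|}\Lambda_k\Big(k^{d+1}2^{-k/2}+\|f-T\|_{Q_k}\Big)+\|\partial^\nu(f-T)\|_{Q_k}.$$

For (a), let $T$ be the Taylor polynomial of degree $s-1$ at $c_k$. Then $\|\partial^\nu(f-T)\|_{Q_k}=O(\rho_k^{s-|\nu|})$.

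For (b), Jackson's theorem gives a $T$ with $\|f-T\|_{Q_k}=O((\rho_k/k^2)^s)$. The noise term is negligible, because $2^{-k/2}\rho_k^{-\beta}$ decreases exponentially.

For (c), let $T$ be the truncated Chebyshev series of $f$ on $D$. The coefficients of this series decrease geometrically. Hence $\|\partial^\nu(f-T)\|_D=O(R^{-k^2})$ for some $R>1$. □

**LEMMA 4.** *Let $f\in\mathcal S_{\beta,s}$ and $0<b<1/(2\beta)$. Almost surely there are finitely many restarts, so that $\rho_k\asymp2^{-bk}$. Moreover, $\|c_k-x^*\|=o(\rho_k)$.*

PROOF. Whenever $x^*\in Q_k$, Eq. 2 and Lemma 3(b) give

$$c\|c_{k+1}-x^*\|^\beta\le f(c_{k+1})-f(x^*)\le2\varepsilon_{k,0}=o(\rho_k^\beta).$$

Since $\rho_{k+1}\ge2^{-b}\rho_k$, for large $k$ this implies $x^*\in Q_{k+1}$.

So if $x^*\in Q_k$ infinitely often, then $x^*\in Q_k$ for all large $k$. In that case $\|c_k-x^*\|$ and $\|c_{k+1}-c_k\|$ are both $o(\rho_k)$, the restarts stop, and the lemma follows.

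It remains to show that $x^*\in Q_k$ infinitely often. This is clear if there are infinitely many restarts. Otherwise the boxes are eventually nested and shrink to a point $c_\infty$, with $\rho_k\asymp2^{-bk}$. For large $k$ we then have $\|c_{k+1}-c_k\|_\infty<\rho_k$, so $c_{k+1}$ is a local minimizer of $p_k$ on $D$. Thus

$$\nabla p_k(c_{k+1})\cdot(y-c_{k+1})\ge0\qquad\text{for all }y\in D.$$

By Lemma 3(a), $\varepsilon_{k,1}\to0$. Passing to the limit shows that $c_\infty$ is stationary. Hence $c_\infty=x^*$, and this point lies in $Q_k$ for all large $k$. □

The next lemma is deterministic. Its proof uses the following form of Newton's method.

> **(N)** Let $\Phi$ be $C^1$ on the closed ball with centre $z$ and radius $2M\|\Phi(z)\|$. Let $B$ be a square matrix with $\|B^{-1}\|\le M$ and $\|\Phi'-B\|\le1/(2M)$ on this ball. Then $\Phi$ has a zero in the ball.

Indeed, $x\mapsto x-B^{-1}\Phi(x)$ is a contraction of the ball into itself.

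**LEMMA 5.** *Let $f$ be $C^{\ell+2}$, and let a system $G^*$ of level at most $\ell$ locate a minimizer $x^*$. Assume that $\varepsilon_{k,\ell+1}$ tends to zero exponentially, and that one of the following holds:*

*(A) $f$ is analytic and $Q_k=D$ for all $k$;*

*(B) $\rho_k$ tends to zero exponentially, and $\|c_k-x^*\|+\varepsilon_{k,\ell}=o(\rho_k)$.*

*Then $\operatorname{dist}(z_k,\arg\min f)=O(k\varepsilon_{k,\ell})$.*

PROOF. There are finitely many systems $G$ of level at most $\ell$. For each of them,

$$\|G[p_k]-G[f]\|_{Q_k}=O(\varepsilon_{k,\ell}),\qquad\|G[p_k]'-G[f]'\|_{Q_k}=O(\varepsilon_{k,\ell+1}).\tag{7}$$

*The system $G^*$ eventually qualifies.* Fix those coordinates of $x^*$ that equal $0$ or $1$, and remove the corresponding equations from $G^*$. What remains is a square system in the other coordinates. For $f$, it has a zero at $x^*$ with invertible Jacobian matrix $B$.

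In these coordinates, a ball of radius $O(\varepsilon_{k,\ell})$ around $x^*$ lies in $Q_k$ for large $k$. By Eq. 7 and (N), $G^*[p_k]$ has a zero $z\in Q_k$ within $O(\varepsilon_{k,\ell})$ of $x^*$. If $x^*$ is a vertex, this zero is $x^*$ itself.

The determinant at $z$ converges to $\det G^*[f]'(x^*)\ne0$, and $p_k(z)-\min_{Q_k}p_k=O(\varepsilon_{k,\ell})$. So Eq. 6 holds for large $k$. From then on, step 5 selects a system of level at most $\ell$.

*The recommendation is close to an exact simple zero.* Let $G$ be a system that is selected infinitely often, and consider the large $k$ at which it is selected. By Eqs. 6 and 7,

$$\|G[f](z_k)\|=O(\varepsilon_{k,\ell}),\qquad|\det G[f]'(z_k)|\ge\frac1{2k}.\tag{8}$$

The inverse of $G[f]'(z_k)$ therefore has norm $O(k)$. The matrix $G[f]'$ is Lipschitz on a compact neighbourhood of $D$, and $k^2\varepsilon_{k,\ell}\to0$. So (N) gives a zero $w_k$ of $G[f]$ with

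$$\|w_k-z_k\|=O(k\varepsilon_{k,\ell}),\qquad\det G[f]'(w_k)\ne0.$$

It remains to show that $w_k$ is a minimizer for large $k$.

*Case (A).* Each $w_k$ is an isolated zero of the analytic map $G[f]$. There are only finitely many such zeros in a compact neighbourhood of $D$. Any value taken by $w_k$ infinitely often is a limit of points $z_k\in D$. The last test in Eq. 6 gives $f(z_k)\le\min_Df+1/k+2\varepsilon_{k,0}$, so this value is a minimizer.

*Case (B).* Here $\|z_k-x^*\|=O(\rho_k)$. Eq. 8 gives $G[f](x^*)=0$. It also gives

$$|\det G[f]'(x^*)|\ge\frac1{2k}-O(\rho_k),$$

and the right side is positive for large $k$. So $x^*$ is an isolated zero of $G[f]$. Since $w_k\to x^*$, eventually $w_k=x^*$. □

The last lemma is the basis of our lower bounds on almost sure rates.

**LEMMA 6.** *Let $\Theta\subset D$, and let the functions $f_\theta$, $\theta\in\Theta$, take values in $[\eta,1-\eta]$ with $\eta>0$. Assume that, for some $L,u>0$ and $v\ge0$,*

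$$|f_\theta(x)-f_{\theta'}(x)|\le L\|\theta-\theta'\|^u\big(\|x-\theta\|+\|\theta-\theta'\|\big)^v\tag{9}$$

*for all $x,\theta,\theta'$. Let $0\le a\le\alpha$ satisfy $u\alpha+va>1/2$. Fix any algorithm, with Bernoulli observations. Then the set of $\theta$ for which Eq. 3, with $x^*=\theta$, has positive probability under $f_\theta$ has Hausdorff dimension zero.*

PROOF. This set is the union, over integers $C\ge1$, of the sets

$$\Theta_C=\Big\{\theta\ ;\ P_\theta\big(\forall n,\ \|x_n-\theta\|\le Cn^{-a}\text{ and }\|\tilde x_n-\theta\|\le Cn^{-\alpha}\big)\ge1/C\Big\}.$$

Fix $C$ and $K\ge2$. For small $\epsilon$, put $N=\lceil(3C/\epsilon)^{1/\alpha}\rceil$. Let $\theta_1,\dots,\theta_M\in\Theta_C$ have pairwise distances in $[\epsilon,2K\epsilon]$. Define the events

$$A_i=\big\{\|x_n-\theta_i\|\le Cn^{-a}\text{ for all }n\le N,\ \text{and }\|\tilde x_N-\theta_i\|\le\epsilon/3\big\}.$$

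They are disjoint, and $P_{\theta_i}(A_i)\ge1/C$.

For a given $i$, stop the run after $N$ evaluations, or earlier if it is about to evaluate a point with $\|x_n-\theta_i\|>Cn^{-a}$. The stopped run, including the random seed, determines whether $A_i$ occurs.

The Kullback–Leibler divergence between Bernoulli laws with means $p,p'\in[\eta,1-\eta]$ is at most $(p-p')^2/(\eta(1-\eta))$. Since $a\le\alpha$, we have $\epsilon=O(n^{-a})$ for $n\le N$. By the chain rule and Eq. 9, the divergence between the laws of the stopped run under $\theta_i$ and $\theta_1$ is

$$O\Big(N^{-2u\alpha}\sum_{n\le N}n^{-2va}\Big).$$

The constant does not depend on the chosen points, and the bound tends to zero with $\epsilon$. By Pinsker's inequality, $P_{\theta_1}(A_i)\ge1/(2C)$ for small $\epsilon$. Disjointness then gives $M\le2C$.

Thus, for all small $\epsilon$, the part of $\Theta_C$ in any ball of radius $K\epsilon$ can be covered by $2C$ balls of radius $\epsilon$. Iterating gives $\dim\Theta_C\le\log(2C)/\log K$. Since $K$ is arbitrary, $\dim\Theta_C=0$. □

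## 3. MAIN RESULTS

**THEOREM 1.** *Run Algorithm 1 with $b=0$. For every analytic $f:D\to[0,1]$, almost surely*

$$\operatorname{dist}(\tilde x_n,\arg\min f)=\tilde O(n^{-1/2}).$$

PROOF. By Lemma 2, a system of some level $\ell$ locates a minimizer. By Lemma 3(c), $\varepsilon_{k,\ell+1}=\tilde O(2^{-k/2})$. Case (A) of Lemma 5 gives $\operatorname{dist}(z_k,\arg\min f)=\tilde O(2^{-k/2})$. Finally, $z_k$ is recommended at times $n\asymp2^k$. □

**THEOREM 2.** *Let $\beta\ge2$ be even and $s>\beta$. Run Algorithm 1 with $b>0$ such that $1/(2s)\le b<1/(2\beta)$. For every $f\in\mathcal S_{\beta,s}$, almost surely*

$$\|x_n-x^*\|=O(n^{-b}),\qquad\|\tilde x_n-x^*\|=\tilde O\big(n^{-1/2+(\beta-1)b}\big).$$

PROOF. If $s=\infty$, replace it by an integer that is at least $1/(2b)$. Lemma 4 gives $\rho_k\asymp2^{-bk}$ and $\|c_k-x^*\|=o(\rho_k)$, which proves the first bound.

Since $\rho_k^s=O(2^{-k/2})$, Lemma 3(a) gives

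$$\varepsilon_{k,j}=\tilde O\big(2^{-k(1/2-jb)}\big)\qquad\text{for }j\le\beta.$$

Because $b\beta<1/2$, both $\varepsilon_{k,\beta}$ and $\varepsilon_{k,\beta-1}/\rho_k$ tend to zero exponentially.

Apply Lemma 1 with $m=1$, taking for $I$ the coordinates of $x^*$ that equal $0$ or $1$. It gives a system of level at most $\beta-1$ that locates $x^*$. Case (B) of Lemma 5, with $\ell=\beta-1$, proves the second bound. □

**THEOREM 3.** *Fix any algorithm, with Bernoulli observations.*

*(i) Consider the family of Eq. 1, with $0<\gamma<1$ and real $\beta\ge1$. Let $a,\alpha\ge0$ satisfy $\alpha+(\beta-1)a>1/2$. Then Eq. 3 has probability zero for every $\theta$ outside a set of Hausdorff dimension zero. If $a>1/(2\beta)$, the same holds for the locality condition alone.*

*(ii) Let $\beta\ge2$ be even, let $s>\beta$ be finite, and let $\alpha>(s-\beta+1)/(2s)$. Then there is an $f\in\mathcal S_{\beta,s}$ on which $\|\tilde x_n-x^*\|=O(n^{-\alpha})$ has probability zero.*

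PROOF. (i) The cube without its vertices is a countable union of compact sets. For $\theta$ in one of these sets, the values of $f_\theta$ stay away from $0$ and $1$. By the mean value theorem, Eq. 9 holds with $u=1$ and $v=\beta-1$. So Lemma 6 proves the first assertion when $\alpha\ge a$.

Applying this to the modified algorithm that recommends $\tilde x_n=x_n$, with $\alpha=a$, proves the second assertion. In the remaining case $\alpha<a$, the hypothesis implies $a>1/(2\beta)$, and the second assertion applies.

(ii) We construct a family in which fine information on the optimum is visible only close to it. Choose $q>s-\beta+1$ such that

$$\alpha>\frac{q}{2(q+\beta-1)}.$$

Note that $q>2$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. For a small $\kappa>0$ and a binary sequence $\sigma=(\sigma_j)_{j\ge1}$, put

$$\tau_j=\tfrac12+\kappa\sum_{i<j}\sigma_i2^{-qi},\qquad\tau=\lim_j\tau_j,\qquad\chi_j(t)=\chi\big(2^j(t-\tau_j)\big),$$

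$$\varphi_\sigma(t)=t-\tfrac12-\kappa\sum_j\sigma_j2^{-qj}\chi_j(t).$$

Then $\varphi_\sigma(t)=t-\tau+R(t)$, where $R=\kappa\sum_j\sigma_j2^{-qj}(1-\chi_j)$.

For small $\kappa$, we have $\chi_j(t)=1$ when $|t-\tau|\le2^{-j-1}$, and $\chi_j(t)=0$ when $|t-\tau|\ge3\cdot2^{-j}$. We also have $|R'|\le1/2$ and $R(\tau)=0$. Hence $\varphi_\sigma'\ge1/2$ and $|\varphi_\sigma(t)|\asymp|t-\tau|$.

Away from $\tau$, the function $R$ is smooth. Only the terms with $2^{-j}<2|t-\tau|$ contribute to $R(t)$, and only those with $2^{-j}\asymp|t-\tau|$ contribute to its derivatives. So its $i$th derivative is $O(|t-\tau|^{q-i})$ for every $i\ge0$.

By the binomial formula, the $i$th derivative of $\varphi_\sigma(t)^\beta-(t-\tau)^\beta$ is $O(|t-\tau|^{q+\beta-1-i})$. For $i\le s$, this tends to zero at $\tau$. Thus $\varphi_\sigma^\beta$ is $C^s$.

Put $\theta=(\tau,\frac12,\dots,\frac12)$ and

$$f_\theta(x)=\frac14+\frac1{2d}\Big(\varphi_\sigma(x^{(1)})^\beta+\sum_{i\ge2}\big(x^{(i)}-\tfrac12\big)^\beta\Big).$$

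This function takes values in $[1/4,3/4]$ and satisfies Eq. 2 with $x^*=\theta$. For $x\ne\theta$ we have $\nabla f_\theta(x)\cdot(\theta-x)<0$. So $f_\theta\in\mathcal S_{\beta,s}$.

Suppose that $\sigma$ and $\sigma'$ first differ at index $j$. Then $\|\theta-\theta'\|\asymp2^{-qj}$. The terms of index less than $j$ in $\varphi_\sigma$ and $\varphi_{\sigma'}$ coincide, so these functions agree outside an interval of length $O(2^{-j})$ around $\tau$. On that interval, both are $O(2^{-j})$ and their difference is $O(2^{-qj})$. Therefore

$$\|f_\theta-f_{\theta'}\|_D=O\big(2^{-j(q+\beta-1)}\big).$$

This is Eq. 9 with $u=(q+\beta-1)/q$ and $v=0$, and we have $u\alpha>1/2$. The parameters $\theta$ form a Cantor set of dimension $1/q>0$. Lemma 6, with $a=0$, gives the required function. □

**COROLLARY 1.** *Eq. 4 holds for every even $\beta\ge2$, every $s\in\{\beta+1,\beta+2,\dots,\infty\}$ and every $0\le a<1/(2\beta)$. No algorithm has locality $a>1/(2\beta)$ on all of $\mathcal S_{\beta,s}$. The exponent in Theorem 1 is optimal.*

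PROOF. For achievability, apply Theorem 2 with $b=\max(a,1/(2s))$. If this number is zero, let $b$ decrease to zero instead. Theorem 3 gives the matching bounds, since for even $\beta$ the functions of Eq. 1 are polynomials and belong to $\mathcal S_{\beta,s}$. □

Three remarks clarify the role of the assumptions.

*Remark 1 (other stationary points).* If locality is not required, the bound on $\tilde x_n$ in Theorem 2 can be achieved on every $C^s$ function satisfying Eq. 2. At each stage, also run step 2 on the whole cube, obtaining a polynomial $P_k$. Restart also when $p_k(c_{k+1})>\min_DP_k+1/k$. By Lemma 3(b), both polynomials have error $o(1/k)$. For large $k$, the new rule therefore never applies when $x^*\in Q_k$. If there are finitely many restarts, it forces $f(c_\infty)=\min f$. This replaces the stationarity argument in Lemma 4, and the rest of the proof is unchanged.

*Remark 2 (the constants cannot be uniform).* For even $\beta$, the polynomials $\frac12+(t-\frac12)^\beta\pm\epsilon(t-\frac12)$ have minimizers at distance of order $\epsilon^{1/(\beta-1)}$. Distinguishing them takes order $\epsilon^{-2}$ evaluations. So a guarantee with constants uniform over these polynomials has exponent at most $1/(2\beta-2)$. For quartics this is $1/6$, whereas Theorem 1 gives $1/2$ on each of them.

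*Remark 3 (smoothness without finite flatness is not enough).* Let $\Theta\subset(0,1)$ be a Cantor set of positive dimension. Let $w:\mathbb R\to[0,\frac12]$ be smooth, with zero set $\Theta$. Since $\Theta$ has no isolated point, all derivatives of $w$ vanish on it. For $\theta\in\Theta$, the function $f_\theta(t)=\frac14+|\int_\theta^tw|$ is therefore $C^\infty$, and its unique minimizer is $\theta$. Eq. 9 holds with $v=0$ and every $u$. By Lemma 6, for every algorithm there is one of these functions on which it almost surely has no polynomial rate.

## 4. CONCLUSION

For almost sure rates on analytic functions, flatness costs nothing in the exponent when sampling is unrestricted. A cost appears when the search points must approach the optimum, or when limited smoothness makes distant points uninformative. In both cases, sampling at radius $r$ gives an error of order $n^{-1/2}r^{-(\beta-1)}$, up to logarithms.

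On $\mathcal S_{\beta,\infty}$, the lower bound already holds for the parametric family of Eq. 1. Knowing that the objective belongs to that family thus gives no better exponent than knowing only that it belongs to $\mathcal S_{\beta,\infty}$. Table 1 summarizes the situation.

| Flatness $\beta$ | R-EDA on Eq. 1 [7, 8] | Bound on locality in [1] | Supremum of locality | Rate with uniform constants (Remark 2) | Rate on $\mathcal S_{\beta,\infty}$ with locality $a$ | Rate on every analytic function |
|---|---|---|---|---|---|---|
| 2 | 1/4 | ≤ 1/2 | 1/4 | ≤ 1/2 | 1/2 − *a* | 1/2 |
| 4 | 1/8 | ≤ 1/4 | **1/8** | ≤ 1/6 | **1/2 − 3*a*** | **1/2** |
| 6 | 1/12 | ≤ 1/6 | **1/12** | ≤ 1/10 | **1/2 − 5*a*** | **1/2** |

Table 1: Exponents under large noise ($\gamma<1$). The bold entries are the results proved here for flat optima.

### Further work

Algorithm 1 is designed for the proofs. Its grid is exponential in $d$, and its list of systems grows very quickly. A practical version, and bounds on the time needed to select a correct system, would be useful.

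Our upper bounds also hold when the noise vanishes at the optimum ($\gamma=1$), but our lower bounds do not cover that case. We leave open the exact trade-off for general smooth functions under small noise. We have not treated the endpoint $a=1/(2\beta)$, nor optimized the powers of $\log n$.
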